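# Sharp rates for statistical ranking with dynamic covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of the maximum likelihood estimator (MLE) in the Plackett–Luce model with dynamic covariates. Suppose that $N$ comparisons among $n$ objects form a hypergraph with modified Cheeger constant $h$ and weakly admissible diameter $D$, and that the number of covariates is fixed. Once $h\gg D+\log D\log n$, the MLE exists with high probability. It estimates the utilities uniformly at the rate $\sqrt{\log D\log n/h}+D/h$, and the covariate effects at the rate $\sqrt{\log n/N}+1/h$. All four terms are attained. The best earlier result required $h\gg D^2\log n$ and had leading term $D\sqrt{\log n/h}$. We also find the sharp rate in terms of the algebraic connectivity, which guarantees uniform consistency exactly when it grows faster than $n^{1/3}$. On homogeneous random hypergraphs, consistency holds under the optimal condition that the degrees grow faster than $\log n$. The upper bounds allow a growing number of covariates and come with a central limit theorem.

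## 1 Introduction

A ranking of many objects is usually assembled from small comparisons. The standard models for this task are the Bradley–Terry (BT) model (Bradley and Terry, 1952) and its multiway version, the Plackett–Luce (PL) model (Luce, 1959; Plackett, 1975). Both give each object one fixed utility.

Outcomes also depend on circumstances, such as the venue or a player's age. The PlusDC model of Dong, Han, Jiang and Xu (2026) accounts for these. It assigns to the ranking $j_1\succ\cdots\succ j_m$ in the $i$th comparison the probability

$$\prod_{r=1}^m\frac{\exp\{u^*_{j_r}+X_{ij_r}^\top v^*\}}{\sum_{t=r}^m\exp\{u^*_{j_t}+X_{ij_t}^\top v^*\}}.\tag{1.1}$$

Here $u^*\in\mathbb R^n$ holds the utilities, $v^*\in\mathbb R^d$ holds the covariate effects, and the covariates $X_{ij}$ may change from one comparison to the next.

The main theorem of Dong et al. shows that the joint MLE $(\hat u,\hat v)$ is uniformly consistent on sufficiently well-connected hypergraphs. It leaves open how much connectivity is needed and what the true rates are. We answer both questions.

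### 1.1 Related work

Dong et al. (2026) build on the graph-based chaining of Han, Xu and Chen (2023) and Han and Xu (2025). The closest later work is Liu, Lin, Han and Xu (2026). They study an $\ell_1$-regularized MLE for sparse high-dimensional $v^*$, and their Remark 1 gives the best earlier rates for fixed $d$. We do not treat variable selection. For pairwise data, Yan (2025) proves consistency on dense and Erdős–Rényi graphs and derives a biased normal limit for $\hat v$ in the dense case. Static covariates are treated by Fan, Hou and Yu (2024).

More is known for the BT model without covariates. Optimal rates on Erdős–Rényi graphs are due to Chen et al. (2019) and Chen, Gao and Zhang (2022). On general graphs, Chen (2023) relates the error to effective resistances. In terms of the algebraic connectivity $\lambda$, Yang and Ma (2026) obtain the rate $(\log n)^{3/2}/\sqrt\lambda$, and Han, Luo and Xu (2026) obtain uniform consistency for $\lambda\gg(\log n)^2$. We show that no polylogarithmic condition on $\lambda$ suffices for the MLE in (1.1).

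The cause is the incidental parameter bias of Neyman and Scott (1948). Estimating $n$ utilities biases $\hat v$, and this bias accumulates along paths of comparisons. Jochmans and Weidner (2019) study the role of connectivity in linear fixed-effect models on networks.

### 1.2 Contribution

For fixed $d$, the results compare as follows.

| | Condition | Error of $\hat u$ in $\ell_\infty$ | Error of $\hat v$ |
|---|---|---|---|
| Dong et al. | $h\gg D^4\log n$ | $D^2\sqrt{\log n/h}$ | $D\sqrt{\log n/h}$ |
| Liu et al. | $h\gg D^2\log n$ | $D\sqrt{\log n/h}+nD^2/N$ | $\sqrt{\log n/N}+nD/N$ |
| This paper | $h\gg D+\log D\log n$ | $\sqrt{\log D\log n/h}+D/h$ | $\sqrt{\log n/N}+\min\{1/h,\ nD/N\}$ |

- **(i)** Theorem 1 gives nonasymptotic bounds on arbitrary hypergraphs of bounded edge size, for all $d\le n$. It also proves that the MLE exists, which the two earlier theorems assume for deterministic designs. Theorem 2 gives the limit distribution.
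- **(ii)** Proposition 2 and Theorem 3 give matching lower bounds. For fixed $d$ and $h\gg D^2$, the rate for $\hat u$ is optimal on each individual design. Corollary 2 identifies the threshold $n^{1/3}$ for $\lambda$.
- **(iii)** Theorem 4 lowers the degree needed on homogeneous random hypergraphs to the optimal order $\log n$. Dong et al. need $(\log n)^5$ and Liu et al. need $(\log n)^3$.

The proof separates fluctuation from bias. A self-bounding stability estimate shows that every linear functional of a surrogate estimator is sub-Gaussian at the Cramér–Rao scale. The mean of this estimator solves a deterministic network equation. Chaining is applied only to that equation, so $D$ multiplies only second-order terms.

### 1.3 Organization

Section 2 gives the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 treats random designs. Section 6 discusses what remains open. All proofs are in the Supplementary.

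### 1.4 Notation

Write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_U$ is the indicator of $U$, and $\mathbf 1_j=\mathbf 1_{\{j\}}$. For a vector $y$, let $\operatorname{osc}(y)=\max y-\min y$. For $x\in\mathbb R^n$, let $\operatorname{osc}_i(x)=\operatorname{osc}(x|_{e_i})$, where $e_i$ is the $i$th edge. Unmarked norms are Euclidean. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities $M,R,\kappa$ below, unless stated otherwise.

## 2 Methodology

### 2.1 PL model with dynamic covariates

The design consists of edges $e_1,\dots,e_N\subseteq[n]$, possibly repeated, and deterministic covariates $X_{ij}\in\mathbb R^d$ for $j\in e_i$. We observe independent rankings $\pi_i$ of $e_i$ drawn from (1.1).

The parameter space is the Euclidean space $\Theta=\{\theta=(u,v):\mathbf 1^\top u=0\}$. Derivatives in $\theta$, adjoints and inverses are taken on $\Theta$. Put $s_i(\theta)=(u_j+X_{ij}^\top v)_{j\in e_i}$. The MLE $\hat\theta=(\hat u,\hat v)$ maximizes

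$$l(\theta)=-\sum_{i}\Lambda(s_i(\theta),\pi_i),\qquad \Lambda(s,\pi)=\sum_{r}\Big[\log\sum_{t\ge r}e^{s_{\pi(t)}}-s_{\pi(r)}\Big].$$

Let $W_i\theta$ be $s_i(\theta)$ minus its average, and set $\|\theta\|_W^2=\sum_i\|W_i\theta\|^2$. The Laplacian $L$ is defined by

$$x^\top Lx=\sum_i\sum_{\{j,k\}\subseteq e_i}(x_j-x_k)^2 .$$

**Assumption 1** (Size). The hypergraph is connected, $2\le|e_i|\le M$, and $1\le d\le n$.

**Assumption 2** (Local boundedness). For all $i$ and all $j,k\in e_i$, we have $\operatorname{osc}(s_i(\theta^*))\le R$ and $\|X_{ij}-X_{ik}\|\le R\sqrt d$.

**Assumption 3** (Nondegeneracy). For some $\kappa>0$ and all $\theta\in\Theta$, we have $\|\theta\|_W^2\ge\kappa\,(u^\top Lu+N\|v\|^2)$.

These follow from the hypotheses of Dong et al. (2026, Theorem 2). Assumption 2 is weaker than their bounds on $\theta^*$ and the covariates. Assumption 3 combines their incoherence and nondegeneracy conditions. They use score differences from one reference object per edge, which changes the quadratic forms only by factors depending on $M$.

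### 2.2 Comparison graphs

For $U\subseteq[n]$, let $\partial U$ be the edges meeting both $U$ and $U^c$, counted with multiplicity.

**Definition 1** (Dong et al., 2026). The modified Cheeger constant is

$$h=\min_{\emptyset\ne U\subsetneq[n]}\frac{|\partial U|}{\min\{|U|,|U^c|\}}.$$

A sequence $\emptyset\neq A_1\subsetneq\dots\subsetneq A_K\subseteq[n]$ is *weakly admissible* if, for each $r<K$, at least half of the edges in $\partial A_r$ meet $A_{r+1}\setminus A_r$. The diameter $D$ is the largest possible $K$.

Thus $2\le D\le n$. The earlier bounds use a fraction of at most one half, which can only increase the diameter.

**Definition 2.** Let $\lambda$ be the second smallest eigenvalue of $L$, and let $\Delta$ be the maximum degree. The effective resistance between $j$ and $k$ is $\Omega_{jk}=(\mathbf 1_j-\mathbf 1_k)^\top L^+(\mathbf 1_j-\mathbf 1_k)$. Set

$$\rho=\max_{j,k}\Omega_{jk},\qquad \tau=\operatorname{tr}L^+,\qquad \gamma=\frac{n\Delta}{N}.$$

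Up to a constant, $\gamma$ is the ratio of the maximum degree to the average degree.

**Proposition 1.** Under Assumption 1, we have $\lambda\lesssim h\lesssim N/n$ and

$$\rho\lesssim\min\Big\{\frac{\log D}{h},\frac1\lambda\Big\},\qquad \frac nN\lesssim\sqrt{\frac\tau N}\lesssim\min\Big\{\frac1h,\ \rho,\ \sqrt{\frac n{N\lambda}}\Big\}.$$

## 3 Uniform consistency of the MLE

Three quantities govern the bias:

$$F=\min\Big\{D,\ \Big(\frac N\lambda\Big)^{1/3},\ \sqrt{\frac\Delta\lambda}\,\log n\Big\},\qquad \mu=\min\Big\{\sqrt{\frac\tau N},\ \frac{\sqrt d\,nF}{N}\Big\},$$

$$\beta=\min\Big\{F\rho,\ \frac Fh,\ \frac{\log n}\lambda\Big\}+\sqrt d\,F\mu .$$

Here $\mu$ bounds the bias of $\hat v$, and $F$ bounds the length of the paths along which that bias accumulates. The quantity $\beta$ measures the resulting bias of $\hat u$. Put $\varepsilon=\sqrt{\rho\log n}+\beta$.

**Theorem 1** (Rates of the MLE). Under Assumptions 1–3 there are $c,C>0$ such that the following holds. If $\varepsilon\le c$, then with probability at least $1-n^{-3}$ the MLE exists, is unique, and satisfies

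$$\|\hat u-u^*\|_\infty\le C\varepsilon,\qquad \|\hat v-v^*\|\le C\Big(\sqrt{\frac{d+\log n}{N}}+\mu\Big).$$

By the Borel–Cantelli lemma, the MLE is almost surely uniformly consistent along any sequence of designs with $\varepsilon\to0$. The next result makes the rates explicit.

**Corollary 1.** Under Assumption 1, we have $\mu\lesssim\min\{1/h,\sqrt d\,nD/N\}$ and

$$\varepsilon\lesssim\sqrt{\frac{\log D\log n}{h}}+\frac{\sqrt d\,D}{h},\tag{3.1}$$

$$\varepsilon\lesssim\sqrt{\frac{\log n}{\lambda}}+\frac{\sqrt d\,\min\{n^{1/3},\sqrt\gamma\log n\}}{\lambda},\tag{3.2}$$

$$\varepsilon\lesssim\sqrt{\rho\log n}\qquad\text{if }h\ge dD^2.\tag{3.3}$$

For example, take the complete graph and $d\le n/\log n$. The two errors are then $O(\sqrt{\log n/n})$ and $O(\sqrt{d+\log n}/n)$. Theorem 1 of Yan (2025) gives $\sqrt{d\log n/n}$ for both.

Dong et al. leave the limit distribution open. Let $\mathcal I=-\mathbb E\nabla^2l(\theta^*)$ be the Fisher information.

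**Theorem 2** (Asymptotic normality). Suppose that Assumptions 1–3 hold and that $\varepsilon\to0$ as $n\to\infty$. There are deterministic $b=(b_u,b_v)\in\Theta$ with

$$\|b\|_W\lesssim\sqrt\tau,\qquad\|b_v\|\lesssim\mu,\qquad\|b_u\|_\infty\lesssim\rho\log n+\beta,\tag{3.4}$$

such that, for every sequence of nonzero $a\in\Theta$,

$$\frac{a^\top(\hat\theta-\theta^*-b)}{\sqrt{a^\top\mathcal I^{-1}a}}\Rightarrow\mathcal N(0,1).$$

If $\tau\to0$, the centering $b$ may be omitted.

## 4 Optimality of the rates

In this section $d$ is fixed, and constants may depend on it. The square-root terms are unavoidable for every estimator on every design.

**Proposition 2.** Let $n\ge8$ and $R\ge1$. Fix a design satisfying Assumption 1 and the covariate bound in Assumption 2, and fix an estimator $(\check u,\check v)$. Each of the following holds for some $\theta^*$ satisfying Assumption 2:

1. $\|\check u-u^*\|_\infty\ge c\min\{1,\sqrt{\rho\log n}\}$ with probability at least $1/(4n)$.
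2. $\|\check u-u^*\|_\infty\ge c\min\{1,\sqrt{n\log n/N}\}$ with probability at least $1/4$.
3. $\|\check v-v^*\|\ge c\min\{1,\sqrt{\log n/N}\}$ with probability at least $1/(4n)$.

Thus (3.3) is optimal on each design, at the confidence level of Theorem 1.

The bias terms are attained in the home-field advantage model. There $M=2$, $d=1$, and $X_{ij}$ indicates that $j$ plays game $i$ at home.

**Example 1.** Take integers $k\ge1$, $1\le T\le\sqrt n$ and $S\in\{1,T\}$. Attach three structures to a hub $o$.

- A *heavy path* $o=p_0,p_1,\dots,p_T$. The objects $p_{r-1}$ and $p_r$ play $w=k\lceil n/T\rceil$ games, with $p_r$ at home.
- A *tapered path* $q_1,\dots,q_S,q_{S+1}=o$. The objects $q_r$ and $q_{r+1}$ play $kr$ games on neutral ground.
- The remaining $n'=n-1-T-S$ objects, called *leaves*. Each plays the hub $k$ times at home and $k$ times at the hub's home.

**Theorem 3** (Lower bounds for the MLE). Let $n\ge C$ and $k\ge C\log n$, and take $u^*=0$ and $v^*=1$ in Example 1. Assumptions 1–3 hold with absolute constants, and

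$$N\asymp nk,\qquad k\le h\le2k,\qquad D\asymp T+\log n,\qquad\rho\ge\frac{\log(1+S)}k.$$

If $S=1$ and $T\le n^{1/3}$, then also $k\le\lambda\le2k$. In all cases, with probability at least $1-C(k/n+n^{-1/2})$, the MLE exists and

$$\hat v-v^*\ge\frac1{6k},\qquad\|\hat u-u^*\|_\infty\ge\frac T{24k}.$$

The probability bound is informative for $k\le cn$. For larger $k$, the terms $1/k$ and $T/k$ are already dominated by the lower bounds in Proposition 2. The two results therefore give the following conclusions, in the worst case over $\theta^*$ and at confidence level $1-n^{-3}$.

- Taking $S=T\ge\log n$ shows that (3.1) is sharp throughout the range $\log n\lesssim D\lesssim\sqrt n$.
- Taking $S=1$ and $T=\lfloor n^{1/3}\rfloor$ shows that the rate $\sqrt{\log n/\lambda}+n^{1/3}/\lambda$ is sharp.
- In both cases, the rate $\sqrt{\log n/N}+1/h$ for $\hat v$ is sharp.

**Corollary 2** (Connectivity threshold). Consider design sequences with bounded $d$ that satisfy Assumptions 1–3. The condition $\lambda\ge\lambda_n$ guarantees uniform consistency of the MLE on all of them if and only if $\lambda_n/n^{1/3}\to\infty$.

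## 5 Uniform consistency under random designs

Let each subset $e$ with $2\le|e|\le M$ be an edge independently with probability $p_e$. Put

$$\xi_-=\sum_{m=2}^Mn^{m-1}\min_{|e|=m}p_e,\qquad\xi_+=\sum_{m=2}^Mn^{m-1}\max_{|e|=m}p_e .$$

Let $\bar\gamma$ be the ratio of the largest expected degree to the average expected degree, so that $\bar\gamma\lesssim\xi_+/\xi_-$.

**Theorem 4.** Let $d$ be fixed, and suppose that Assumptions 2–3 hold almost surely for all large $n$. If $\xi_-\gg\min\{n^{1/3},\sqrt{\bar\gamma}\log n\}$, then almost surely, for all large $n$, the MLE exists uniquely and

$$\|\hat u-u^*\|_\infty\lesssim\sqrt{\frac{\log n}{\xi_-}}+\frac{\min\{n^{1/3},\sqrt{\bar\gamma}\log n\}}{\xi_-},\qquad\|\hat v-v^*\|\lesssim\sqrt{\frac{\log n}{n\xi_-}}+\frac1{\xi_-}.$$

The constants may depend on $d$.

Assumption 3 holds for bounded i.i.d. covariates that are independent of the hypergraph and have nondegenerate covariance (Dong et al., 2026, Propositions 5–6).

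In particular, $\xi_-\gg(\xi_+/\xi_-)^{1/2}\log n$ suffices for uniform consistency. Dong et al. require $\xi_-\gg(\xi_+/\xi_-)^4(\log n)^5$, and Liu et al. require $\xi_-\gg(\xi_+/\xi_-)^2(\log n)^3$.

In a stochastic block model whose blocks have sizes of order $n$, the expected degree is constant on each block. Hence $\bar\gamma\lesssim1$ for any block probabilities, and $\xi_-\gg\log n$ gives the rate $\sqrt{\log n/\xi_-}$. For homogeneous hypergraphs, Proposition 2(2) shows that no estimator improves this rate or this condition.

## 6 Discussion

The error of the PlusDC MLE consists of a fluctuation with the Cramér–Rao variance and a deterministic bias. We have found the worst-case order of both.

The sharpness statements have three limits. They concern fixed $d$. The factor $\sqrt{\log D}$ is shown to be necessary for polynomially small failure probability, and we do not claim it for constant failure probability. Finally, Example 1 repeats comparisons, so the threshold for simple graphs may be below $n^{1/3}$. The upper bounds hold with or without repetition.

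Theorem 2 reduces inference to estimating $b$ accurately enough. We have not addressed that step, or edges of unbounded size.

---

# Supplementary

## A Uniform consistency

### A.1 Proof of Theorem 1

Put $\Omega_i=\max_{j,k\in e_i}\Omega_{jk}$ and $\ell_i=\Omega_i+d/N$. Cauchy–Schwarz gives $(u_j-u_k)^2\le\Omega_{jk}\,u^\top Lu$. With Assumptions 2–3, this shows that every $\theta\in\Theta$ satisfies

$$\|u\|_\infty^2\lesssim\rho\|\theta\|_W^2,\qquad\|v\|^2\lesssim N^{-1}\|\theta\|_W^2,\qquad\|W_i\theta\|^2\lesssim\ell_i\|\theta\|_W^2.\tag{A.1}$$

By Proposition 1 and $d\le n$, we have $\ell_i\lesssim\rho$. Since $\lambda\lesssim h\le\Delta\le N$, we also have $F\gtrsim1$, and hence $\mu\gtrsim n/N$. Let $\|a\|_*=\sup\{a^\top\theta:\|\theta\|_W\le1\}$ be the dual norm.

**A surrogate loss.** Han, Luo and Xu (2026) also localize through a surrogate likelihood, in the BT model. Ours is chosen to preserve the Laplacian structure on hyperedges.

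Call a symmetric matrix $B$ indexed by $e_i$ *regular* if, for all $y$,

$$y^\top By=\sum_{\{p,q\}\subseteq e_i}w_{pq}(y_p-y_q)^2\ \ge\ c_1\operatorname{osc}(y)^2,\qquad 0\le w_{pq}\le C_1.$$

Here $0<c_1\le1\le C_1$ are suitable constants depending on $M$ and $R$. Averages of regular matrices are regular.

Fix an even $C^3$ function $\phi$ that vanishes on $[-1,1]$, satisfies $0\le\phi''\le1$, and has $\phi''=1$ outside $(-2,2)$. For $y\in\mathbb R^{e_i}$ define

$$f_i(y,\pi)=\Lambda(s_i(\theta^*)+y,\pi)+\sum_{\{p,q\}\subseteq e_i}\phi(y_p-y_q).$$

The first three derivatives of $\Lambda$ are globally bounded. Therefore the second and third derivatives of $f_i$ are bounded, and so is $\nabla f_i(y,\pi)-\nabla f_i(y,\pi')$. The score identity gives $\mathbb E\nabla f_i(0,\pi_i)=0$.

Every Hessian $\nabla^2f_i(y,\pi)$ is regular. Its weights are

$$w_{pq}=\sum_rP_r(p)P_r(q)+\phi''(y_p-y_q),$$

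where $P_r$ is the choice distribution at stage $r$ of the ranking. If $\operatorname{osc}(y)\le4$, the term $r=1$ bounds every weight from below, by Assumption 2. Otherwise, every coordinate is at distance more than 2 from the largest or the smallest coordinate, and these two are also more than 2 apart. The pairs of weight at least 1 then form a connected graph on $e_i$, which gives the required lower bound.

It follows that $G(\delta)=\sum_if_i(W_i\delta,\pi_i)$ satisfies $\theta^\top\nabla^2G(\delta)\theta\asymp\|\theta\|_W^2$ everywhere on $\Theta$. Let $\tilde\delta$ be its unique minimizer, and set $b=\mathbb E\tilde\delta$.

We need three lemmas, proved in Sections A.2–A.4.

**Lemma 1** (Stability). Suppose that $\rho\le c$. Fix the outcomes and arbitrary rankings $\pi_i'$ of $e_i$. Let $\tilde\delta^{(i)}$ be the minimizer after $\pi_i$ alone is replaced by $\pi_i'$, and put $\chi_i=\tilde\delta^{(i)}-\tilde\delta$. Then, for all $a\in\Theta$,

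$$\|W_i\chi_i\|\lesssim\ell_i,\qquad\sum_i(a^\top\chi_i)^2\lesssim\|a\|_*^2.$$

**Lemma 2** (Resistances). We have $\sum_i\Omega_i^2\le8\tau$. Moreover, every nonnegative $x\in\mathbb R^n$ satisfies $\sum_i\Omega_i\min_{j\in e_i}x_j\le2\|x\|_1$.

Lemma 2 and Proposition 1 imply

$$\sum_i\ell_i\le3n,\qquad\sum_i\ell_i^2\lesssim\tau+n^2/N\lesssim\tau.\tag{A.2}$$

Given regular $B_1,\dots,B_N$, define $\bar L$ by $x^\top\bar Lx=\sum_i(x|_{e_i})^\top B_i(x|_{e_i})$. Then $\bar L\asymp L$ as quadratic forms, and $L$ itself is of this type. A *potential* for the pair $j\ne k$ is a solution $g$ of $\bar Lg=\mathbf 1_j-\mathbf 1_k$ that has median zero.

**Lemma 3** (Potentials). Every potential satisfies

$$\sum_i\operatorname{osc}_i(g)\lesssim F,\qquad\sum_i\Omega_i\operatorname{osc}_i(g)\lesssim\rho\log n+\min\Big\{F\rho,\frac Fh,\frac{\log n}\lambda\Big\}.$$

**Stage I: Fluctuation.** We use Theorem 6.7 of Boucheron, Lugosi and Massart (2013). Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. The theorem states that if $\sum_i(Z-Z_i)^2\le V$ always, then $\mathbb P\{Z-\mathbb EZ>t\}\le e^{-t^2/(2V)}$.

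Apply this to $Z=\pm a^\top\tilde\delta$, choosing each $\pi_i'$ in Lemma 1 to attain the infimum. We obtain

$$\mathbb P\{|a^\top(\tilde\delta-b)|>t\|a\|_*\}\le2e^{-ct^2}.\tag{A.3}$$

In particular, (A.1) gives $\mathbb E\|W_i(\tilde\delta-b)\|^2\lesssim\ell_i$.

**Stage II: Bias.** Let $\bar f_i(y)=\mathbb Ef_i(y,\pi_i)$, and now take $\pi_i'$ to be an independent copy of $\pi_i$. Then $\tilde\delta^{(i)}$ is independent of $\pi_i$ and has the same law as $\tilde\delta$. By Lemma 1 and a second-order Taylor expansion about $W_ib$,

$$\begin{aligned}\mathbb E\nabla f_i(W_i\tilde\delta,\pi_i)&=\mathbb E\nabla f_i(W_i\tilde\delta^{(i)},\pi_i)+O(\ell_i)\\&=\mathbb E\nabla\bar f_i(W_i\tilde\delta)+O(\ell_i)=\nabla\bar f_i(W_ib)+O(\ell_i).\end{aligned}$$

Since $\nabla\bar f_i(0)=0$, we can write $\nabla\bar f_i(W_ib)=B_iW_ib$, where $B_i=\int_0^1\nabla^2\bar f_i(tW_ib)\,dt$ is regular. Taking expectations in $\nabla G(\tilde\delta)=0$ gives

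$$\bar Hb=\sum_iW_i^\top z_i,\qquad\bar H=\sum_iW_i^\top B_iW_i,\qquad\|z_i\|\lesssim\ell_i.\tag{A.4}$$

Multiply (A.4) by $b$ and use Cauchy–Schwarz and (A.2). This yields $\|b\|_W\lesssim\sqrt\tau$, and hence $\|b_v\|\lesssim\sqrt{\tau/N}$.

Next let $g$ be a potential for $(j,k)$ built from these $B_i$, and put $g^\circ=(g-n^{-1}\mathbf 1\mathbf 1^\top g,\,0)\in\Theta$. For any $x=(x_u,x_v)\in\Theta$,

$$(g^\circ)^\top\bar Hx=x_{u,j}-x_{u,k}+\sum_i(W_ig^\circ)^\top B_iW_i(0,x_v).$$

Here $\|W_ig^\circ\|\lesssim\operatorname{osc}_i(g)$ and $\|W_i(0,x_v)\|\lesssim\sqrt d\,\|x_v\|$. Lemma 3 therefore gives

$$|x_{u,j}-x_{u,k}|\le|(g^\circ)^\top\bar Hx|+C\sqrt d\,F\|x_v\|.\tag{A.5}$$

We use (A.5) twice. First take $x=\bar H^{-1}(0,\alpha)$ for a unit vector $\alpha\in\mathbb R^d$. By (A.1), $\|x\|_W\lesssim N^{-1/2}$ and $\|x_v\|\lesssim N^{-1}$. Since $(g^\circ)^\top\bar Hx=0$ for every pair, (A.5) gives $\max_i\|W_ix\|\lesssim\sqrt d\,F/N$. Hence

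$$|\alpha^\top b_v|=\Big|\sum_i(W_ix)^\top z_i\Big|\lesssim\frac{\sqrt d\,nF}{N}.$$

Together with the previous bound, this proves $\|b_v\|\lesssim\mu$.

Second, take $x=b$. By (A.4), Lemma 3 and $d/N\lesssim\mu$,

$$|b_{u,j}-b_{u,k}|\lesssim\sum_i\ell_i\operatorname{osc}_i(g)+\sqrt d\,F\mu\lesssim\rho\log n+\beta.$$

As $\mathbf 1^\top b_u=0$, this completes the proof of (3.4).

**Stage III: Returning to the likelihood.** Apply (A.3) to the $n$ utility coordinates, and to a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. With probability at least $1-n^{-3}/2$,

$$\|\tilde\delta_u-b_u\|_\infty\lesssim\sqrt{\rho\log n},\qquad\|\tilde\delta_v-b_v\|\lesssim\sqrt{(d+\log n)/N}.\tag{A.6}$$

Since $\rho\log n\le\varepsilon$, the bounds in the theorem hold for $\tilde\delta$.

We claim that, after discarding a further event of probability at most $n^{-3}/2$,

$$\max_i\|W_i\tilde\delta\|\lesssim\sqrt\varepsilon.\tag{A.7}$$

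By (3.4), $\|W_ib\|\lesssim\|b_u\|_\infty+\sqrt d\,\mu\lesssim\varepsilon$. If $N\le n^4$, then (A.3) and a union bound give $\max_i\|W_i(\tilde\delta-b)\|\lesssim\sqrt{\rho\log n}$. If $N>n^4$, we use (A.6) instead. The covariate part is then at most a constant times

$$\sqrt{d(d+\log n)/N}\lesssim n/\sqrt N\le N^{-1/4}\lesssim\rho^{1/4}\lesssim\sqrt\varepsilon.$$

This proves (A.7).

For small $\varepsilon$, (A.7) implies that every $\phi$ term vanishes in a neighborhood of $\tilde\delta$. Thus $\theta^*+\tilde\delta$ is a stationary point of $l$. The function $l$ is strictly concave on $\Theta$, because the first-stage weights are positive and $\|\cdot\|_W$ is a norm. Hence $\theta^*+\tilde\delta$ is the unique MLE. ∎

### A.2 Proof of Lemma 1

Perturbing one observation is a standard device; see Bousquet and Elisseeff (2002) and El Karoui et al. (2013). Here we sum the perturbations and obtain an inequality that bounds the sum in terms of itself.

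Set

$$\eta_i=\nabla f_i(W_i\tilde\delta^{(i)},\pi_i)-\nabla f_i(W_i\tilde\delta^{(i)},\pi_i').$$

Then $\|\eta_i\|\lesssim1$ and $\nabla G(\tilde\delta^{(i)})=W_i^\top\eta_i$. Strong convexity and (A.1) give

$$\|\chi_i\|_W^2\lesssim\eta_i^\top W_i\chi_i\lesssim\sqrt{\ell_i}\,\|\chi_i\|_W .$$

Therefore $\|\chi_i\|_W^2\lesssim\ell_i$ and $\|W_i\chi_i\|\lesssim\ell_i$.

Let $H=\nabla^2G(\tilde\delta)$, which does not depend on $i$. By Taylor's theorem,

$$H\chi_i=W_i^\top\eta_i+\sum_{i'}W_{i'}^\top y_{ii'},\qquad\|y_{ii'}\|\lesssim\|W_{i'}\chi_i\|^2.$$

Put $x=H^{-1}a$, so that $\|x\|_W\lesssim\|a\|_*$. Then

$$a^\top\chi_i=(W_ix)^\top\eta_i+r_i,\qquad r_i^2\lesssim\|\chi_i\|_W^2\sum_{i'}\|W_{i'}x\|^2\|W_{i'}\chi_i\|^2,\tag{A.8}$$

where the bound on $r_i$ is Cauchy–Schwarz. Let $\Gamma=\max_{i'}\sum_i\|W_{i'}\chi_i\|^2$, which is finite. Summing over $i$ gives

$$\sum_ir_i^2\lesssim\rho\Gamma\|a\|_*^2,\qquad\sum_i(a^\top\chi_i)^2\lesssim(1+\rho\Gamma)\|a\|_*^2.\tag{A.9}$$

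Apply the second inequality to the at most $M$ coordinates of $\theta\mapsto W_{i'}\theta$. Each has squared dual norm $O(\rho)$, so $\Gamma\le C\rho(1+\rho\Gamma)$. For small $\rho$ this forces $\Gamma\lesssim\rho$, and (A.9) proves the lemma. ∎

### A.3 Proof of Lemma 2

We use a local form of Foster's identity; compare Devriendt and Lambiotte (2022). Fix a root $o$ and an object $j\ne o$, and let $y=L^+(\mathbf 1_j-\mathbf 1_o)$. Polarization and the maximum principle give

$$y_j-y_k=\tfrac12(\Omega_{jk}+\Omega_{jo}-\Omega_{ko})\ge0.$$

In particular, $\Omega$ satisfies the triangle inequality.

Let $n_{jk}$ count the edges containing both $j$ and $k$. Since $\sum_{k\neq j}n_{jk}(y_j-y_k)=1$,

$$\sum_{k\ne j:\ \Omega_{ko}\le\Omega_{jo}}n_{jk}\Omega_{jk}\le2.$$

For each $i$, choose a pair in $e_i$ that attains $\Omega_i$. Assign $i$ to a member $j$ of this pair with the larger $\Omega_{jo}$. Then $j\ne o$ and $\Omega_i\le2\Omega_{jo}$. By the last display, the values $\Omega_i$ assigned to any one object sum to at most 2.

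This proves the second claim. It also gives $\sum_i\Omega_i^2\le4\sum_j\Omega_{jo}$. Averaging over $o$ and using $\sum_{j,o}\Omega_{jo}=2n\tau$ proves the first claim. ∎

### A.4 Proof of Lemma 3

**Step I: Level sets.** List the distinct values of $g$ on $e_i$ in increasing order. Call the intervals $[y,y')$ between consecutive values the *links* of $e_i$. Links of different edges are counted separately.

Let $U_t=\{p:g_p>t\}$. An edge belongs to $\partial U_t$ exactly when one of its links contains $t$, and that link is unique. Hence

$$\sum_i\operatorname{osc}_i(g)=\int|\partial U_t|\,dt.$$

The same identity holds for any $x\in\mathbb R^n$. If $m$ is a median of $x$, the definition of $h$ then gives

$$h\|x-m\mathbf 1\|_1\le\sum_i\operatorname{osc}_i(x).\tag{A.10}$$

Suppose that a link $J$ of $e_i$ contains $t$. Then $g_p-g_q\ge|J|$ for all $p\in e_i\cap U_t$ and $q\in e_i\setminus U_t$. By regularity, applied to the indicator of $e_i\cap U_t$, these pairs have total weight at least $c_1$. Since $\mathbf 1_{U_t}^\top\bar Lg\le1$, we conclude that

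$$\sum_{J\ni t}|J|\le C_0:=1/c_1\qquad\text{for every }t.\tag{A.11}$$

Let $g^I$ be $g$ clipped to an interval $I$. Integrating (A.11) over $I$ gives

$$\sum_i\operatorname{osc}_i(g^I)^2\le M\sum_J|J|\,|J\cap I|\le MC_0|I|.\tag{A.12}$$

For $t>0$, the vector $x=g^{[0,t]}$ has at most $n/2$ nonzero entries. Thus $\lambda\|x\|^2/2\le x^\top Lx\lesssim t$, and

$$|U_t|\lesssim\frac1{\lambda t}.\tag{A.13}$$

The same holds for $-g$, which is also a potential. Integrating (A.13), and using $|U_t|\le n$ and $U_t=\emptyset$ for $t>C/\lambda$, yields

$$\|g\|_1\lesssim\frac{\log n}{\lambda}.\tag{A.14}$$

Estimates (A.13)–(A.14), and this truncation argument, are Lemma 2 of Han, Luo and Xu (2026).

**Step II: The bound by $D$.** This step is a deterministic version of the chaining of Han and Xu (2025) and Dong et al. (2026). Let $K=\lfloor\sum_i\operatorname{osc}_i(g)/(3C_0)\rfloor$. Choose $\max g=x_0>x_1>\dots>x_K$ with

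$$\int_{x_r}^{x_{r-1}}|\partial U_t|\,dt=3C_0.$$

Let $\nu_r(t)$ count the links that contain both $t$ and $x_r$. By (A.11), $\int\nu_r\le C_0$. Hence some $t_r\in(x_r,x_{r-1})$ has $|\partial U_{t_r}|>2\nu_r(t_r)$.

A link that contains $t_r$ but not $x_r$ has its left endpoint in $(x_r,t_r]$. For $r<K$, its edge therefore meets $U_{t_{r+1}}\setminus U_{t_r}$. So $U_{t_1},\dots,U_{t_K}$ is weakly admissible, and $K\le D$. This gives $\sum_i\operatorname{osc}_i(g)\lesssim D$.

**Step III: The spectral bounds.** By symmetry, it suffices to bound $\int_0^\infty|\partial U_s|\,ds$.

Links with a common right endpoint share a point, so their total length is at most $C_0$. A link that meets $(t,\infty)$ ends at one of the at most $|U_t|$ values of $g$ above $t$. We use this on $(t,\infty)$, and Cauchy–Schwarz with (A.12) on $[0,t]$, to get

$$\int_0^\infty|\partial U_s|\,ds\lesssim\sqrt{Nt}+|U_t|\lesssim\sqrt{Nt}+\frac1{\lambda t}.$$

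The choice $t=(N\lambda^2)^{-1/3}$ gives $(N/\lambda)^{1/3}$.

The last bound is a flow-length estimate of the kind used in electric routing (Kelner and Maymounkov, 2011). At most $\Delta|U_t|$ edges meet $U_t$, so (A.12) and (A.13) give

$$\int_t^{2t}|\partial U_s|\,ds\lesssim\sqrt{\Delta|U_t|t}\lesssim\sqrt{\Delta/\lambda}.$$

The range $[0,1/(n\lambda)]$ contributes at most $C\sqrt{N/(n\lambda)}\le C\sqrt{\Delta/\lambda}$. The remaining range, up to $C/\lambda$, consists of $O(\log n)$ dyadic intervals. This proves $\sum_i\operatorname{osc}_i(g)\lesssim F$.

**Step IV: The weighted sum.** The bound $CF\rho$ is now immediate. By (A.10) and (A.14), it remains to show that

$$\sum_i\Omega_i\operatorname{osc}_i(g)\lesssim\rho\log n+\|g\|_1.$$

We have $g^\top Lg\lesssim g^\top\bar Lg\lesssim\rho$, so $\|g\|_\infty\le\operatorname{osc}(g)\le(\rho\,g^\top Lg)^{1/2}\lesssim\rho$. Put $a_i=\max_{p\in e_i}|g_p|$, and split the edges into three classes.

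1. Edges with $a_i\le\rho/n$ contribute at most $4\rho$, because $\sum_i\Omega_i\le2n$.
2. Edges with $\operatorname{osc}_i(g)\le a_i/2$ satisfy $\operatorname{osc}_i(g)\le\min_{p\in e_i}|g_p|$. By Lemma 2 they contribute at most $2\|g\|_1$.
3. The other edges fall into $O(\log n)$ groups of the form $a_i\in(t,2t]$. Within one group, (A.12) with $I=[-2t,2t]$ gives $\sum\operatorname{osc}_i(g)\le(2/t)\sum\operatorname{osc}_i(g)^2\lesssim1$. Each group therefore contributes $O(\rho)$. ∎

### A.5 Proofs of Proposition 1 and Corollary 1

**Elementary bounds.** Testing $L$ on $\mathbf 1_U$ with $|U|\le n/2$ gives $\lambda|U|/2\le M^2|\partial U|$. Also, $h$ is at most the minimum degree. Hence $\lambda\lesssim h\le MN/n$.

The definitions give $\rho\le2/\lambda$ and $\tau\le\min\{n/\lambda,n\rho\}$. Moreover, $(n-1)^2\le\tau\operatorname{tr}L\le M^2N\tau$. Therefore

$$n/N\lesssim\sqrt{\tau/N}\le\sqrt{n\rho/N}.$$

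This implies $n/N\lesssim\rho$, and then $\sqrt{\tau/N}\lesssim\rho$.

**The bound $\rho\lesssim(\log D)/h$.** Take a potential with $\bar L=L$, so that $\Omega_{jk}=g_j-g_k$. For $1\le r\le n/2$, the set $\{t>0:|U_t|=r\}$ is an interval. If it is nonempty, it lies in at least $hr$ links, so its length is at most $C_0/(hr)$ by (A.11).

The set $\{t>0:|U_t|>D\}$ has length at most $\|g\|_1/D$. This is $O(1/h)$ by (A.10) and Lemma 3. Summing these lengths gives $\max g\lesssim(\log D)/h$. The same argument applies to $-g$.

**The bound $\sqrt{\tau/N}\le4/h$.** Let $\zeta\sim\mathcal N(0,L^+)$ and put $x_j=\zeta_j|\zeta_j|$. For real $s,t$,

$$\tfrac14(s-t)^4\le(s|s|-t|t|)^2\le\tfrac43(s-t)(s^3-t^3).$$

The left inequality follows by considering signs. The right one is the elementary Stroock–Varopoulos inequality, obtained by applying Cauchy–Schwarz to $\int_t^s2|y|\,dy$.

Let $m$ be a median of $\zeta$. Then $m|m|$ is a median of $x$. Since $\mathbf 1^\top\zeta=0$, the left inequality and (A.10) give

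$$\frac h2\|\zeta\|^2\le\frac h2\|\zeta-m\mathbf 1\|^2\le\sum_i\operatorname{osc}_i(x)\le\sqrt{N\,x^\top Lx}.$$

The right inequality and Gaussian integration by parts give

$$\mathbb E\,x^\top Lx\le\frac43\sum_j\mathbb E[\zeta_j^3(L\zeta)_j]=4\sum_jL^+_{jj}\,(LL^+)_{jj}\le4\tau.$$

By Jensen's inequality, $h\tau/2\le\sqrt{4N\tau}$. This proves Proposition 1.

**Corollary 1.** The bound on $\mu$ and (3.1) follow from Proposition 1 and $F\le D$. For (3.2), use $\mu\le\sqrt{n/(N\lambda)}$ and $N\gtrsim n\lambda$ to get

$$F\mu\le\min\Big\{\frac{n^{1/2}}{N^{1/6}\lambda^{5/6}},\frac{\sqrt\gamma\log n}\lambda\Big\}\lesssim\frac{\min\{n^{1/3},\sqrt\gamma\log n\}}{\lambda}.$$

The term $(\log n)/\lambda$ obeys the same bound, since $\gamma\ge1$. Finally, if $h\ge dD^2$, then

$$\beta\lesssim\sqrt d\,D\rho\le\sqrt{\rho\cdot h\rho}\lesssim\sqrt{\rho\log D}.$$

This gives (3.3). ∎

### A.6 Proof of Theorem 2

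Take $b=\mathbb E\tilde\delta$, for which (3.4) was proved in Stage II. Normalize $\|a\|_*=1$, so that $a^\top\mathcal I^{-1}a\asymp1$. Put

$$x_0=\mathcal I^{-1}a,\qquad Z_0=-\sum_i(W_ix_0)^\top\nabla f_i(0,\pi_i).$$

The summands are independent, centered and $O(\sqrt\rho)$ in absolute value. Their total variance is $a^\top\mathcal I^{-1}a$. By Lindeberg's theorem, the standardized $Z_0$ is asymptotically standard normal.

Since $\hat\theta=\theta^*+\tilde\delta$ with probability tending to one, it suffices to prove that $\operatorname{Var}(a^\top\tilde\delta-Z_0)\to0$. Let $\omega=\min\{1,\max_i\|W_i\tilde\delta\|\}$. By (A.7), $\mathbb E\omega^2\to0$.

Use the notation of Section A.2, with the $\pi_i'$ independent copies of the $\pi_i$. Replacing $\pi_i$ changes $Z_0$ by $(W_ix_0)^\top\eta_i^0$, where

$$\eta_i^0=\nabla f_i(0,\pi_i)-\nabla f_i(0,\pi_i').$$

The map $y\mapsto\nabla f_i(y,\pi_i)-\nabla f_i(y,\pi_i')$ is bounded and Lipschitz, so $\|\eta_i-\eta_i^0\|\lesssim\omega+\rho$. The Efron–Stein inequality and (A.8)–(A.9) now give

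$$\operatorname{Var}(a^\top\tilde\delta-Z_0)\lesssim\mathbb E\|x-x_0\|_W^2+\mathbb E\omega^2+\rho^2.$$

Let $H_0=\nabla^2G(0)$. Since $x-x_0=H^{-1}(\mathcal I-H)x_0$,

$$\|x-x_0\|_W\lesssim\|(H-H_0)x_0\|_*+\|(H_0-\mathcal I)x_0\|_*.$$

The first term is $O(\omega)$, because the Hessians of the $f_i$ are bounded and Lipschitz. The vector $(H_0-\mathcal I)x_0$ is a sum of independent centered vectors, the $i$th of which has squared dual norm $O(\rho\|W_ix_0\|^2)$. The dual norm is a Hilbert norm, so the second term has mean square $O(\rho)$. The variance therefore tends to zero.

The last assertion follows from $|a^\top b|\le\|b\|_W\lesssim\sqrt\tau$. ∎

## B Optimality

### B.1 Proof of Proposition 2

The Hessian of $\Lambda$ is bounded, so

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\lesssim\|\theta\|_W^2\lesssim u^\top Lu+N\|v\|^2.$$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). Any test between two laws has maximal error at least $e^{-\mathrm{KL}}/4$. Any test among $Q$ laws, each with divergence at most $K$ from a common law, has maximal error at least $1-(K+\log2)/\log Q$.

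For (1), choose $j,k$ with $\Omega_{jk}=\rho$. Compare $\theta=0$ with $v=0$ and $u=tL^+(\mathbf 1_j-\mathbf 1_k)/\rho$. Then $\operatorname{osc}(u)=t$ and $u^\top Lu=t^2/\rho$. For $t=c\min\{1,\sqrt{\rho\log n}\}$, the divergence is at most $\log n$ and the utility vectors are at least $t/2$ apart.

For (3), compare $\theta=0$ with $u=0$ and $\|v\|=c\min\{1,\sqrt{\log n/N}\}$ in the same way.

For (2), at least $n/2$ objects $j$ have degree at most $2MN/n$. For these $j$, take $v=0$ and $u=t(\mathbf 1_j-\mathbf 1/n)$. The mutual $\ell_\infty$ distances equal $t$, and the divergences from $\mathbb P_0$ are $O(t^2N/n)$. Take $t=c\min\{1,\sqrt{n\log n/N}\}$, with $c$ small enough that these divergences are at most $\frac14\log(n/2)$. ∎

### B.2 Proofs of Theorem 3 and Corollary 2

**Step I: The design.** For large $n$ we have $n'\ge n/2$ and $nk\le N\le5nk$. Assumption 2 holds with $R=1$. The leaves alone give $\|\theta\|_W^2\ge kn'v^2\ge Nv^2/10$. Also $u^\top Lu\le4\|\theta\|_W^2+2Nv^2$. Hence Assumption 3 holds with $\kappa=1/34$.

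Let $U$ avoid the hub. In each branch that meets $U$, take the member of $U$ closest to the hub. It plays at least $k|U\cap\text{branch}|$ games against its neighbor toward the hub; on the heavy path this uses $w\ge kT$. Thus $|\partial U|\ge k|U|$. Since $\partial U=\partial U^c$, we get $h\ge k$. A single leaf shows that $h\le2k$.

The series law gives $\rho\ge\Omega_{q_1o}=\sum_{r\le S}1/(kr)\ge\log(1+S)/k$.

In a weakly admissible sequence, at most $2T+1$ steps add an object that is not a leaf. A step that adds only leaves requires the hub to be present already. It must then add at least half of the missing leaves. Hence $D\lesssim T+\log n$.

Conversely, adding the heavy path one object at a time from $p_T$ gives $D\ge T$. Starting from the non-leaves and repeatedly adding half of the missing leaves, rounded up, gives $D\gtrsim\log n$.

If $S=1$ and $T\le n^{1/3}$, then $w\ge kT^2$. Cauchy–Schwarz along the heavy path gives $\sum_j(x_j-x_o)^2\le x^\top Lx/k$, so $\lambda\ge k$. The difference of two leaf indicators shows that $\lambda\le2k$.

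**Step II: The bias of $\hat v$.** Since $k\ge C\log n$, with probability at least $1-1/n$ every group of identical games contains both outcomes. Then $-l$ is coercive and the MLE exists. The underlying graph is a tree, so the utility differences along its edges are free coordinates.

Let $\sigma$ be the logistic function and $\bar p=\sigma(1)$. For a leaf $j$, let $Y_j$ and $Y_j'$ be its winning fractions at home and away. Put $x_j=\hat u_j-\hat u_o$ and $t_j=Y_j+Y_j'-1$. Bars over $Y$ and $t^2$ denote averages over the leaves. The likelihood equation for $x_j$ is

$$t_j=\sigma(x_j+\hat v)+\sigma(x_j-\hat v)-1=\frac{\sinh x_j}{\cosh x_j+\cosh\hat v}.$$

In the equation for $v$, the heavy-path terms vanish by their own likelihood equations. What remains is

$$\bar Y-\bar Y'=\frac1{n'}\sum_j\frac{\sinh\hat v}{\cosh x_j+\cosh\hat v}.\tag{B.1}$$

If the left side is positive, then $\hat v>0$. From $\sinh^2x=(\cosh x-1)(\cosh x+1)$ and $\cosh\hat v\ge1$ we get

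$$t_j^2\le\frac{\cosh x_j-1}{\cosh x_j+\cosh\hat v}.$$

Hence each summand in (B.1) satisfies

$$\frac{\sinh\hat v}{\cosh x_j+\cosh\hat v}=\tanh\frac{\hat v}2\,\Big(1-\frac{\cosh x_j-1}{\cosh x_j+\cosh\hat v}\Big)\le(1-t_j^2)\tanh\frac{\hat v}2 .$$

Therefore $\tanh(\hat v/2)\ge(\bar Y-\bar Y')(1+\overline{t^2})$.

The variable $\bar Y-\bar Y'$ has mean $\tanh(1/2)$ and variance $O(1/(nk))$. The variable $\overline{t^2}$ has mean $2\bar p(1-\bar p)/k>0.39/k$ and variance $O(1/(nk^2))$. By Chebyshev's inequality, with probability $1-O(k/n)$,

$$\tanh\frac{\hat v}2\ge\Big(1-\frac1{12k}\Big)\Big(1+\frac1{3k}\Big)\tanh\frac12\ge\Big(1+\frac1{5k}\Big)\tanh\frac12 .$$

The function $\tanh(v/2)$ is increasing and $1/2$-Lipschitz, and $\tanh(1/2)>0.46$. Thus $\hat v-1\ge1/(6k)$.

**Step III: Accumulation.** Let $Z_r$ be the winning fraction of $p_r$ against $p_{r-1}$. The likelihood equations give

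$$\hat u_{p_T}-\hat u_o=\sum_{r=1}^T\big(\sigma^{-1}(Z_r)-1\big)-T(\hat v-1).$$

By Hoeffding's inequality, $\max_r|Z_r-\bar p|\le0.1$ with probability at least $1-1/n$. On this event, Taylor's theorem bounds the absolute value of the sum by

$$C\Big|\sum_r(Z_r-\bar p)\Big|+C\sum_r(Z_r-\bar p)^2.$$

The variance of the first sum and the mean of the second are both at most $T/w\le T^2/(nk)$. By the Chebyshev and Markov inequalities, the display is at most $T/(12k)$ with probability $1-O(k/n+T/n)$. Then $\hat u_{p_T}-\hat u_o\le-T/(12k)$, which proves Theorem 3.

For Corollary 2, sufficiency follows from Theorem 1 and (3.2). For necessity, suppose that $\lambda_n\le Kn^{1/3}$ along a subsequence. Take $S=1$, $T=\lfloor n^{1/3}\rfloor$ and $k=\lceil Kn^{1/3}\rceil$ along it. Then $\lambda\ge\lambda_n$, while the error stays bounded away from zero with probability tending to one. ∎

## C Random designs

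### C.1 Proof of Theorem 4

On $\mathbf 1^\perp$, the matrix $L$ is a sum of independent positive semidefinite matrices of norm at most $M$. The smallest eigenvalue $\lambda_0$ of $\mathbb EL$ on this space satisfies

$$\lambda_0\ge n\sum_m\binom{n-2}{m-2}\min_{|e|=m}p_e\gtrsim\xi_-.$$

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\mathbb P\{\lambda\le\lambda_0/2\}\le n\,e^{-\lambda_0/(8M)}$.

Every expected degree is at least $c\xi_-\gg\log n$. By the scalar Chernoff bound, all degrees lie within a factor of 2 of their means, except on events whose probabilities are summable in $n$.

Almost surely, for all large $n$, the hypergraph is therefore connected and satisfies

$$h\gtrsim\lambda\gtrsim\xi_-,\qquad N\gtrsim n\xi_-,\qquad\gamma\lesssim\bar\gamma.$$

Apply Theorem 1 and Corollary 1 conditionally on the design. The Borel–Cantelli lemma completes the proof. ∎
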